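\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ea}{E_{\theta^{(\alpha)}}}
\newcommand{\Va}{\mathrm{Var}_{\theta^{(\alpha)}}}
\newcommand{\Ca}{\mathrm{Cov}_{\theta^{(\alpha)}}}

\begin{document}
\title{Bayesian $\alpha$-Cram\'er-Rao Inequality via Completion of a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian $\alpha$-Cram\'er-Rao inequality of Mishra and Kumar bounds an integrated escort variance of an unbiased estimator by the inverse of an averaged information matrix. Its published derivation uses the Riemannian geometry of relative $\alpha$-entropy and the convexity of matrix inversion. In this paper, we prove it by expanding one variance and averaging over the prior. The statement depends on the normalization of the volume element, which was left unspecified. When the parameter set is given volume one, we obtain the inequality verbatim for every order, dimension, prior, and unbiased estimator. For unnormalized Lebesgue measure it is false in general, and the same proof supplies the missing factor, which is optimal. The proof also yields a prior-averaged form that requires no normalization.
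\end{abstract}

\begin{IEEEkeywords}
Bayesian bounds, covariance inequality, Cram\'er-Rao inequality, escort distribution, relative $\alpha$-entropy.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
The Cram\'er-Rao lower bound (CRLB) limits the variance of an unbiased estimator in terms of Fisher information. Amari and Nagaoka \cite{AN} derived it from the geometry of the probability simplex. Kumar and Mishra carried their method over to random parameters \cite{KM18} and to the \emph{$\alpha$-escort} distributions
\[
p_\theta^{(\alpha)}(x):=\frac{p_\theta(x)^\alpha}{\sum_y p_\theta(y)^\alpha}
\]
associated with relative $\alpha$-entropy \cite{KM20}. The two extensions meet in the \emph{Bayesian $\alpha$-CRLB} \cite[Th.~4]{MK20}, restated in \cite[Th.~12]{MK21}. For a prior density $\lambda$, an unbiased estimator $\hat\theta$, and $\tilde p_\theta:=\lambda(\theta)p_\theta$, it reads
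\begin{equation}
\label{eq:MK}
\int\Va\!\left[\frac{\tilde p_\theta(X)}{p_\theta^{(\alpha)}(X)}(\hat\theta(X)-\theta)\right]\!d\theta
\ge\big\{E_\lambda[G_\lambda^{(\alpha)}]\big\}^{-1},
\end{equation}
where $G_\lambda^{(\alpha)}$ is the information matrix recalled in Section~\ref{sec:setting}.

The argument in \cite{MK20} introduces a divergence on unnormalized measures, computes its metric by Eguchi's method \cite{Eguchi}, identifies a variance with the squared norm of a differential, and projects onto a submanifold. The resulting bound is integrated over $\theta$, and the inequality $E[A^{-1}]\ge(E[A])^{-1}$ for random positive definite matrices \cite{GR} finishes the derivation. For related deterministic escort bounds, Naudts \cite{Naudts}, Bercher \cite{Bercher}, and Dhadumia \cite{Dhadumia} have given proofs by the Cauchy-Schwarz or H\"older inequality. Substituting such an argument for the geometry still leaves two stages: a CRLB at each $\theta$, and then the convexity of matrix inversion.

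In this paper, we remove the second stage as well. We subtract from the estimation error a matrix multiple of the score, \emph{using the same matrix for every $\theta$}. The variance of the difference is affine in the information matrix, so it can be averaged directly. The ingredients are classical. Expanding a variance is the textbook route to the covariance inequality \cite{Rao}. Constant multipliers and weight functions are familiar from bounds of Van Trees type \cite{BMZ,GL}. Our contribution is to use them to prove \eqref{eq:MK} in one step and to determine the normalization that it requires.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:norm} explains why the normalization of $d\theta$ matters. Section~\ref{sec:bounds} contains the theorem and its entire proof, which uses only the definitions. Section~\ref{sec:sharp} is a supplement on the optimality of the constant, and Section~\ref{sec:conc} concludes.

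\section{Desiderata for the Bayesian Setting}
\label{sec:setting}
The setting is that of \cite{MK20}. Let $\X$ be a finite set, $\Theta\subset\R^m$ an open set, and $S=\{p_\theta:\theta\in\Theta\}$ a continuously differentiable family of strictly positive distributions on $\X$. Fix $\alpha\ge0$. An estimator $\hat\theta:\X\to\R^m$ is \emph{unbiased} if
\begin{equation}
\label{eq:unbiased}
\sum_x p_\theta(x)(\hat\theta(x)-\theta)=0\quad\text{for all }\theta\in\Theta.
\end{equation}
The volume element $d\theta$ is a fixed positive multiple of Lebesgue measure, and $|\Theta|:=\int_\Theta d\theta$. The prior $\lambda$ is a positive, continuously differentiable probability density with respect to $d\theta$, and $E_\lambda[f]:=\int_\Theta f\lambda\,d\theta$.

Vectors are columns. The subscript $\theta^{(\alpha)}$ indicates that $X$ has law $p_\theta^{(\alpha)}$, and $\mathrm{Var}$ denotes a covariance matrix. Define the reweighted error and the score by
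\[
U:=\frac{p_\theta(X)}{p_\theta^{(\alpha)}(X)}(\hat\theta(X)-\theta),
\qquad \ell:=\nabla_\theta\log p_\theta(X),
\]
and put $V(\theta):=\Va[U]$. The information matrices of \cite[Sec.~IV]{MK20} are
\begin{gather*}
G^{(\alpha)}:=\Va[\ell],\qquad
J^\lambda:=(\nabla\log\lambda)(\nabla\log\lambda)^T,\\
G_\lambda^{(\alpha)}:=G^{(\alpha)}+J^\lambda .
\end{gather*}
The last of these is also written $G_\alpha^\lambda$ there. In this notation, the left and right sides of \eqref{eq:MK} are
\[
M:=\int_\Theta\lambda^2V\,d\theta
\quad\text{and}\quad
K:=\big\{E_\lambda[G_\lambda^{(\alpha)}]\big\}^{-1}.
\]
As \eqref{eq:MK} presupposes, $E_\lambda[G_\lambda^{(\alpha)}]$ is taken to be finite and invertible. Matrix inequalities are inequalities of quadratic forms, and the integral of a nonnegative form may equal $+\infty$.

\section{Normalization of the Volume Element}
\label{sec:norm}
Replacing $d\theta$ by $t\,d\theta$ and $\lambda$ by $\lambda/t$ preserves the prior distribution and $K$, but divides $M$ by $t$. Thus \eqref{eq:MK} needs a convention. Ordinary Lebesgue measure does not suffice.

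\begin{lemma}
\label{lem:false}
If $d\theta$ is Lebesgue measure, then for every $\alpha\ge0$ there is a binary model with a uniform prior that violates \eqref{eq:MK}.
\end{lemma}
\begin{IEEEproof}
Take $\X=\{-1,1\}$, $\Theta=(-L,L)$, and
\[
p_\theta(x)=\frac12+\frac{x\theta}{4L},\qquad
\hat\theta(x)=2Lx,\qquad \lambda=\frac1{2L}.
\]
Then \eqref{eq:unbiased} holds and $J^\lambda=0$. Indicating $L$ by a subscript, we have $V_L(\theta)=L^2V_1(\theta/L)$ and $G_L^{(\alpha)}(\theta)=L^{-2}G_1^{(\alpha)}(\theta/L)$. Hence $M_L=LM_1$ and $K_L=L^2K_1$. Both $M_1$ and $K_1$ are finite and positive, since $1/4\le p_\theta\le3/4$ and $U$ and $\ell$ are nonconstant in $x$. So $M_L<K_L$ for large $L$.
\end{IEEEproof}

For example, $\alpha=L=1$ gives $V=1/G^{(1)}=4-\theta^2$, and therefore $M=11/6<4/\ln3=K$. The step of \cite{MK20} that fails is its pointwise bound (26), namely $\lambda^2V\ge(\lambda G_\lambda^{(\alpha)})^{-1}$. For this model and any prior, that bound is violated wherever $\lambda<1$ and $\lambda'=0$.

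There is a natural remedy. By \eqref{eq:unbiased}, $\Theta$ lies in the convex hull of the finite set $\hat\theta(\X)$ and is bounded. One can therefore \emph{always} normalize $d\theta$ so that $|\Theta|=1$, without changing the model, the prior distribution, or $K$. The uniform prior is then $\lambda\equiv1$, which is the value used to recover the deterministic CRLB in \cite[proof of Th.~3(b)]{KM18}. The next theorem covers this normalization and every other one.

\section{Derivation of the Error Bounds}
\label{sec:bounds}

\begin{theorem}[Bayesian $\alpha$-Cram\'er-Rao inequality]
\label{thm:main}
Let $\hat\theta$ be unbiased for $S$. For every measurable weight $w:\Theta\to[0,\infty)$ with $\kappa:=E_\lambda[w]<\infty$,
\begin{equation}
\label{eq:weighted}
E_\lambda[w^2V]\ge\kappa^2K.
\end{equation}
In particular,
\begin{gather}
E_\lambda[V]\ge K,\label{eq:avg}\\
M\ge\Big(\int_\Theta\lambda^{3/2}d\theta\Big)^2K\ge\frac{K}{|\Theta|}.\label{eq:literal}
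\end{gather}
Thus \eqref{eq:MK} holds for every prior when $|\Theta|=1$, and more generally whenever $\int_\Theta\lambda^{3/2}d\theta\ge1$.
\end{theorem}

\begin{IEEEproof}
Equation \eqref{eq:unbiased} says that $\Ea[U]=0$. Differentiating it in $\theta$ gives
\[
\Ea[U\ell^T]=\sum_x(\hat\theta(x)-\theta)\nabla p_\theta(x)^T=I.
\]
So $\Ca[U,\ell]=I$, and for every symmetric matrix $C$,
\begin{equation}
\label{eq:square}
0\le\Va[wU-C\ell]=w^2V-2wC+CG^{(\alpha)}C.
\end{equation}
Take $C=\kappa K$ and average over the prior. Since $J^\lambda\ge0$, we have $E_\lambda[G^{(\alpha)}]\le K^{-1}$, and hence
\[
E_\lambda[w^2V]\ge2\kappa^2K-\kappa^2KE_\lambda[G^{(\alpha)}]K\ge\kappa^2K.
\]
This is \eqref{eq:weighted}.

The choice $w=1$ gives \eqref{eq:avg}, and $w=\sqrt\lambda$ gives the first inequality in \eqref{eq:literal}. (If $\int\lambda^{3/2}d\theta=\infty$, take $w=\min\{\sqrt\lambda,n\}$ and let $n\to\infty$.) The second is H\"older's inequality, $1=(\int\lambda\,d\theta)^3\le|\Theta|(\int\lambda^{3/2}d\theta)^2$.
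\end{IEEEproof}

\begin{remark}
\label{rem:cases}
\begin{enumerate}
\item[]
\item Inequality \eqref{eq:avg} is \eqref{eq:MK} with the factor $\lambda(\theta)$ placed outside the variance. It does not depend on the normalization of $d\theta$. At $\alpha=1$, $V$ is the covariance matrix of $\hat\theta$, and \eqref{eq:avg} is the Bayesian CRLB for unbiased estimators.
\item The matrix $G^{(\alpha)}$ is automatically positive definite. Indeed, if $G^{(\alpha)}v=0$, then $\ell^Tv$ is constant in $x$, so $v=\Ca[U,\ell]v=0$. Taking $w=1$ and $C=(G^{(\alpha)})^{-1}$ in \eqref{eq:square} gives the deterministic $\alpha$-CRLB $V\ge(G^{(\alpha)})^{-1}$ of \cite{KM20}. At $\alpha=1$ this is the classical CRLB.
\item The proof uses only that $J^\lambda\ge0$. Hence the theorem remains true with $K$ replaced by the matrix $\{E_\lambda[G^{(\alpha)}]\}^{-1}\ge K$.
\end{enumerate}
\end{remark}

\section{Optimality of the Constant}
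\label{sec:sharp}
This section is not needed for Theorem~\ref{thm:main}. It shows that the factor $(\int\lambda^{3/2}d\theta)^2$ in \eqref{eq:literal} cannot be increased. In particular, a bounded prior with finite $E_\lambda[J^\lambda]$ satisfies \eqref{eq:MK} for all orders, models, and unbiased estimators \emph{if and only if} $\int\lambda^{3/2}d\theta\ge1$.

\begin{proposition}
Let $\Theta$ and $\lambda$ be bounded, let $E_\lambda[J^\lambda]$ be finite, and put $\kappa=\int\lambda^{3/2}d\theta$. For every $\gamma>\kappa^2$, there are a model on a finite set and an unbiased estimator for which $M\ge\gamma K$ fails at $\alpha=1$.
\end{proposition}

\begin{IEEEproof}
We discretize a nearly Gaussian observation whose standard deviation is roughly proportional to $\lambda^{-1/4}$.

1) Extend $\lambda$ by zero outside $\Theta$ and let $h=(\lambda+\delta)^{-1/4}$. Then
\[
A:=\int\lambda^2h^2d\theta\le\kappa,\qquad
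B:=\int\lambda h^{-2}d\theta\le\kappa+\sqrt\delta,
\]
so $AB<\gamma$ for small $\delta>0$. The function $h$ lies between two positive constants. By dominated convergence, we may replace it by a mollification, smooth on $\R^m$, and keep $AB<\gamma$.

Next choose an even $\phi\in C_c^\infty(\R^m)$ with $\int\phi^2dz=1$ such that
\[
a:=\int z_1^2\phi^2dz,\qquad b:=4\int(\partial_1\phi)^2dz
\]
satisfy $abAB<\gamma$. To obtain $\phi$, cut off and renormalize the square root of the standard Gaussian density, for which $a=b=1$.

2) Let $Z$ have density $\phi^2$, let $\varepsilon=1/n$ for a positive integer $n$, and set $Y=\theta+\varepsilon h(\theta)Z$. The density of $Y$ is $\psi_\theta^2$, where $\psi_\theta(y)=(\varepsilon h)^{-m/2}\phi(z)$ and $z=(y-\theta)/(\varepsilon h)$. We have
\[
\partial_{\theta_1}\psi_\theta=-(\varepsilon h)^{-m/2}
\Big[\frac{\partial_1\phi}{\varepsilon h}
+\frac{\partial_1h}{h}\Big(\frac m2\phi+z^T\nabla\phi\Big)\Big].
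\]
Consequently, uniformly on $\Theta$,
\begin{equation}
\label{eq:infoY}
4\int(\partial_{\theta_1}\psi_\theta)^2dy=\frac{b}{\varepsilon^2h^2}+O(\varepsilon^{-1}).
\end{equation}

3) Fix an integer $R$ such that $Y\in[-R,R]^m$ for all $\theta$ and $n$, and let $\X=[-R,R]^m\cap\varepsilon^2\mathbb{Z}^m$. Round each coordinate of $Y$ at random to an adjacent grid value, preserving its conditional mean. Then, with probability $\varepsilon^3$, replace the result by a uniform point of $\X$. Call the output $X$.

This procedure is a channel $Q(x|y)>0$ that does not depend on $\theta$. The law $p_\theta(x)=\int Q(x|y)\psi_\theta(y)^2dy$ of $X$ is positive and smooth in $\theta$. For $n\ge2$, the estimator $\hat\theta=X/(1-\varepsilon^3)$ is unbiased, and uniformly on $\Theta$,
\[
V_{11}=\varepsilon^2h^2a+O(\varepsilon^3).
\]
The usual data-processing argument bounds the information. By the Cauchy-Schwarz inequality,
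\[
\frac{(\partial_{\theta_1}p_\theta(x))^2}{p_\theta(x)}
\le4\int Q(x|y)(\partial_{\theta_1}\psi_\theta)^2dy.
\]
Summing over $x$ shows that $G^{(1)}_{11}$ is at most \eqref{eq:infoY}. The other diagonal entries are bounded on $\Theta$ in the same way, so $K$ exists by Remark~\ref{rem:cases}(2).

4) Integrating these estimates gives, for large $n$,
\[
M_{11}(K^{-1})_{11}\le abAB+O(\varepsilon)<\gamma.
\]
Since $K_{11}(K^{-1})_{11}\ge1$ for every positive definite $K$, it follows that $M_{11}<\gamma K_{11}$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
The Bayesian $\alpha$-CRLB follows by averaging the single square \eqref{eq:square} over the prior. No divergence, tangent space, pointwise matrix inverse, or matrix convexity theorem is needed. The argument gives the inequality of \cite{MK20} verbatim when the parameter set has unit volume, and gives the optimal correction for any other normalization. The prior-averaged and deterministic bounds come from the same square through other choices of $w$ and $C$.

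\begin{thebibliography}{99}
\bibitem{AN} S.~Amari and H.~Nagaoka, \emph{Methods of Information Geometry}. American Mathematical Society and Oxford University Press, 2000.

\bibitem{KM18} M.~A. Kumar and K.~V. Mishra, ``Information geometric approach to Bayesian lower error bounds,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2018, pp.~746--750; arXiv:1801.04658.

\bibitem{KM20} M.~A. Kumar and K.~V. Mishra, ``Cram\'er-Rao lower bounds arising from generalized Csisz\'ar divergences,'' arXiv:2001.04769, 2020.

\bibitem{MK20} K.~V. Mishra and M.~A. Kumar, ``Generalized Bayesian Cram\'er-Rao inequality via information geometry of relative $\alpha$-entropy,'' arXiv:2002.04732, 2020.

\bibitem{MK21} K.~V. Mishra and M.~A. Kumar, ``Information geometry and classical Cram\'er-Rao type inequalities,'' arXiv:2104.01061, 2021.

\bibitem{Eguchi} S.~Eguchi, ``Geometry of minimum contrast,'' \emph{Hiroshima Math. J.}, vol.~22, no.~3, pp.~631--647, 1992.

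\bibitem{GR} T.~Groves and T.~Rothenberg, ``A note on the expected value of an inverse matrix,'' \emph{Biometrika}, vol.~56, pp.~690--691, 1969.

\bibitem{Naudts} J.~Naudts, ``Estimators, escort probabilities, and $\phi$-exponential families in statistical physics,'' arXiv:math-ph/0402005, 2004.

\bibitem{Bercher} J.-F. Bercher, ``On some interrelations of generalized $q$-entropies and a generalized Fisher information, including a Cram\'er-Rao inequality,'' arXiv:1305.6215, 2013.

\bibitem{Dhadumia} S.~Dhadumia, ``Generalized Cram\'er-Rao inequalities associated with $(h,\tau)$-divergence and $(h,\tau)$-exponential family,'' arXiv:2611.14346, 2026.

\bibitem{Rao} C.~R. Rao, \emph{Linear Statistical Inference and Its Applications}, 2nd~ed. Wiley, 1973.

\bibitem{BMZ} B.~Z. Bobrovsky, E.~Mayer-Wolf, and M.~Zakai, ``Some classes of global Cram\'er-Rao bounds,'' \emph{Ann. Statist.}, vol.~15, no.~4, pp.~1421--1438, 1987.

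\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\end{thebibliography}
\end{document}
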